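# Polynomial-Time Lossy Compression Matches the Viterbi Cost at Order $o(\log n)$ but, under Gap-ETH, Not at Order $\delta\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalali, Montanari and Weissman compress a string of length $n$ by minimizing the order-$k$ conditional empirical entropy of the reconstruction plus a multiple of its distortion. Given suitable coefficients this is a Viterbi search, which takes polynomial time for $k=O(\log n)$. They asked for a simple way to find the coefficients. We study when a polynomial-time compressor of any design can match the minimum within $o(1)$ on every input. For $k=o(\log n)$, a greedy coder does so in near-linear time. For $k=\lfloor\delta\log n\rfloor$ with fixed $\delta\in(0,1]$, no polynomial-time compressor does, assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH). This holds at every positive rational slope, for every rational distortion measure on finite alphabets such that no single reconstruction letter is best for all source letters. In the same setting, randomized ETH forces an excess cost of $(\log\log n)^{-O(1)}$ infinitely often. If sparse noisy parity is hard, the least excess cost attainable in polynomial time is of exact order $\delta$. Without a time limit, the excess is polynomially small in $n$ for small $\delta$.

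## I. Introduction

Suppose that a string $x^n$ over a finite alphabet $\mathcal X$ is described by $L$ bits, from which a decoder forms $y^n$ over a finite alphabet $\mathcal Y$. For a distortion measure $d$ and a slope $\alpha>0$, the cost per letter is
$$J=\frac1n\big[L+\alpha d(x^n,y^n)\big],\qquad d(x^n,y^n)=\sum_i d(x_i,y_i).$$
A natural benchmark for $J$ is
$$\Phi_k(x^n)=\min_{y^n}\Big[H_k(y^n)+\frac\alpha n\,d(x^n,y^n)\Big],\tag{1}$$
where $H_k$ is the conditional empirical entropy of order $k$. For a stationary ergodic source, $\Phi_k$ tends to the rate-distortion optimum $\min_D[R(D)+\alpha D]$ when $k\to\infty$ and $k=o(\log n)$ [2], [3]. Fixed-slope schemes of this kind go back to [4].

In lossless coding the corresponding benchmark is easy to meet. Counting contexts and applying an arithmetic code gives rate $H_k(x^n)+o(1)$ in polynomial time, even for $k=\delta\log n$ with $\delta<1/\log|\mathcal X|$. In lossy coding the counts belong to a string that has yet to be found.

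Jalali and Weissman [3] searched for that string by simulated annealing. Jalali, Montanari and Weissman [1] observed that $H_k$ can be replaced by a linear function of the counts, after which the Viterbi algorithm solves (1). Their coefficients come from a large concave minimization, and they left open how to avoid it. Their later paper [2] proves universality for $k=o(\log n)$ and proposes an iterative heuristic for the coefficients. At $k=\delta\log n$ with small $\delta$, the Viterbi search is still fast and the coefficients are still cheap to transmit. Finding them is the only obstacle.

Known hardness results do not settle this question. The NP-hardness of quantizer design [5] concerns a prescribed output format. Lower bounds for predicting hidden Markov processes [6], [7] and for learning automata [8] allow any format, but they use average-case assumptions and a benchmark with hidden states. The model in (1) sees only the last $k$ letters of the reconstruction. Hirahara [9] used secret sharing to prove worst-case hardness of finding short programs for partially specified data. His benchmark is a general program, which is much stronger than a table of contexts.

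We show that the obstacle is inherent. Call the worst-case excess of $J$ over $\Phi_k$ the *regret*. Let $\alpha d$ be rational, and suppose that no reconstruction letter is best for all source letters.

* A near-linear-time coder has regret $O((k+\log\log n)/\log n)$ for all $k$ at once (Theorem 1).
* Under randomized Gap-ETH, no polynomial-time code has vanishing regret at $k=\lfloor\delta\log n\rfloor$. Under randomized ETH, its regret is at least $(\log\log n)^{-O(1)}$ infinitely often (Theorem 2).
* If sparse noisy parity is hard, its regret is asymptotically at least $c\delta$, where $c>0$ does not depend on the degree of the polynomial (Theorem 3).

Theorem 2 is the main result. It rests on a worst-case assumption and places no restriction on the compressed format. Two constructions drive it. The first stores a hidden state in the reconstruction at negligible cost, through the choice among disjoint codebooks, as in quantization index modulation [10]. The second shows that every distortion measure as above can imitate, at every slope, the "don't care" letter of erasure quantization [11]. Together they turn a choice of coefficients into a choice of truth assignment.

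Section II gives definitions, and Section III the greedy coder. Section IV shows how to hide a state. Sections V and VI prove the lower bounds, and Section VII lists open questions. Two random coding arguments are deferred to the appendices.

## II. Notation and definitions

Logarithms are binary. The values $\alpha d(x,y)$ are fixed finite rationals. Subtracting $\min_y d(x,y)$ from $d(x,\cdot)$ changes $J$ and $\Phi_k$ equally, so we take this minimum to be zero. We assume throughout that $d$ is *nontrivial*: no $y$ has $d(x,y)=0$ for all $x$. Otherwise a constant reconstruction has zero cost. For letters or strings, put
$$K(x,y)=2^{-\alpha d(x,y)},\qquad (Kq)(x)=\sum_y q(y)K(x,y).$$

Read indices cyclically and let $I$ be uniform on $\{1,\dots,n\}$. Then
$$H_k(y^n)=H(y_I\mid y_{I-k}^{I-1})=\min_Q\frac1n\sum_{i=1}^n\log\frac1{Q(y_i\mid y_{i-k}^{i-1})},\tag{2}$$
where $Q$ ranges over conditional distributions. The numbers $\log(1/Q)$ are the coefficients of [1]. Both $H_k$ and $\Phi_k$ are nonincreasing in $k$.

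A *code* has, for each $n$, a prefix-free set of codewords, a decoding map and a possibly randomized encoder. Its regret is
$$\operatorname{Reg}(n,k)=\max_{x^n}\big[\mathbb E J(x^n)-\Phi_k(x^n)\big].$$
The code *runs in time* $O(n^A)$ if the codeword and its reconstruction can be computed from $x^n$ in that time. We may assume that $J$ is bounded by a constant. Indeed, one flag bit allows an overlong codeword to be replaced by the reconstruction itself.

Without a time limit, one can solve (1), send the counts, and entropy-code the minimizer. This gives
$$\operatorname{Reg}(n,k)=O\big(|\mathcal Y|^{k+1}n^{-1}\log n\big).\tag{3}$$

In *Gap-SAT* with constants $\gamma\in(0,1)$ and $\Delta$, the input is a 3-CNF formula with $m$ clauses, each variable occurring in at most $\Delta$ of them. One must distinguish satisfiable formulas from those for which every assignment violates at least $\gamma m$ clauses. We use three hypotheses, all for randomized algorithms.

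**ETH** [12]. For some $\theta\in(0,1)$, 3-SAT with $m$ clauses cannot be solved in time $O(2^{\theta m})$.

**Gap-ETH.** For some $\theta\in(0,1)$, $\gamma$ and $\Delta$, Gap-SAT cannot be solved in time $O(2^{\theta m})$. This hypothesis is due to Dinur and to Manurangsi and Raghavendra; see [13, Conjecture 2.5]. The bound $\Delta$ follows from the linear-size reduction in [14].

**Sparse noisy parity.** A sample consists of $r$ uniformly random distinct indices in $\{1,\dots,N\}$ and a bit. In the planted case, the bit is the parity of a uniform secret $z\in\{0,1\}^N$ at those indices, flipped independently with probability $\varepsilon_0$. In the null case it is uniform. The hypothesis is that there are $\varepsilon_0\in(0,\frac12)$, $\beta_0>0$ and $r_0$ with the following property. For each $r\ge r_0$, no polynomial-time algorithm with $N^{\beta_0r}$ samples distinguishes the cases with advantage $\frac12$ for infinitely many $N$. See [16], and [17] for a review of the evidence.

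Unnamed constants may depend on $\alpha$, $d$ and the constants in these hypotheses.

## III. Greedy coder

The upper bound combines block coding of individual sequences [18] with the greedy analysis of minimum entropy set cover [19]. It is included to show that the lower bounds are sharp.

Let $\ell=\lfloor\log n/(2\log(|\mathcal X|^2|\mathcal Y|))\rfloor$, and attach to each index $i$ the cyclic window $x_i^{i+\ell-1}$. For $y\in\mathcal Y^\ell$ and an integer $u\ge0$, let $\mathcal I(y,u)$ be the set of unassigned indices whose window satisfies $\alpha d(\cdot,y)\le u$.

While unassigned indices remain, choose $(y,u)$ maximizing $2^{-u}|\mathcal I(y,u)|$. Make $\mathcal I(y,u)$ a cell with reconstruction $y$, and give each of its members the price
$$p_i=u+\log\big(n/|\mathcal I(y,u)|\big).$$

**Lemma 1.** For every $k$,
$$\frac1n\sum_ip_i\le \ell\,\Phi_k(x^n)+k\log|\mathcal Y|+\log\ell+O(1).$$

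*Proof.* Let $y^n$ attain (1). Group the indices by the pair $(y_i^{i+\ell-1},u_i)$, where $u_i=\lceil\alpha d(x_i^{i+\ell-1},y_i^{i+\ell-1})\rceil$.

Consider a group of size $s$ and level $u$, listed in reverse order of assignment. Just before its $j$th member is assigned, at least $j$ members are unassigned. That member's price is therefore at most $u+\log(n/j)$. Since $s!\ge(s/e)^s$, the group pays at most $s[u+\log(n/s)+\log e]$.

Summing over groups bounds the average price by $\mathbb Eu_I+H(y_I^{I+\ell-1},u_I)+\log e$. The variable $u_I$ takes $O(\ell)$ values and has mean at most $1+\alpha\ell d(x^n,y^n)/n$. The chain rule gives $H(y_I^{I+\ell-1})\le k\log|\mathcal Y|+\ell H_k(y^n)$. ∎

**Theorem 1.** A deterministic code running in time $n(\log n)^{O(1)}$ satisfies, for all $k$,
$$\operatorname{Reg}(n,k)\le O\Big(\frac{k+\log\log n}{\log n}\Big).$$

*Proof.* Equal windows fall in the same cell, so there are at most $|\mathcal X|^\ell$ cells. After the windows are counted, the greedy steps take time $(|\mathcal X|^2|\mathcal Y|)^\ell(\log n)^{O(1)}\le\sqrt n(\log n)^{O(1)}$. Send the size and reconstruction of each cell, using $O(\sqrt n\log n)$ bits.

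Choose the residue modulo $\ell$ with the smallest total price, and cut $x^n$ into blocks starting at that residue. Describe each complete block by a Shannon code based on the cell sizes. The block starting at $i$ costs at most $p_i+1$, including distortion. The residue and the leftover letters cost $O(\ell)$. Lemma 1 now gives $J\le\Phi_k+(k\log|\mathcal Y|+\log\ell+O(1))/\ell$. ∎

## IV. Hiding a state in the reconstruction

For the lower bounds we may assume that the columns $d(\cdot,y)$ are distinct. Deleting a duplicate letter cannot decrease $\Phi_k$, and a code can use the remaining copy in its place.

A *certificate* for a random string $X$ is a positive random variable $\Lambda$, jointly distributed with $X$, such that $\mathbb E[\Lambda K(X,y)]\le1$ for every string $y$. Its *value* is $\mathbb E\log\Lambda$. When independent strings are concatenated, their certificates multiply and the values add. The next lemma is the usual dual bound of rate-distortion theory [20].

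**Lemma 2.** If $X^n$ has a certificate of value $\Gamma$, every code has $\mathbb EJ\ge\Gamma/n$.

*Proof.* Let the codewords $c$ have lengths $|c|$ and reconstructions $y(c)$. Kraft's inequality gives
$$\mathbb E[\Lambda2^{-nJ}]\le\sum_c2^{-|c|}\,\mathbb E[\Lambda K(X^n,y(c))]\le1.$$
Apply Jensen's inequality. ∎

We next select a memoryless source whose optimal test channel is not deterministic.

**Lemma 3.** There are a dyadic distribution $P$ of full support on $\mathcal X$, and a distribution $q$ on $\mathcal Y$ that is not a point mass, with the following properties. Put $Z=Kq$ and $V_y(x)=P(x)K(x,y)/Z(x)$. Every $V_y$ has mass at most one. If $q(c)>0$, then $V_c$ has mass one and is an extreme point of the convex hull of those $V_y$ that have mass one.

*Proof.* Some interior $P$ has two minimizers of $\mathbb E_Pd(X,y)$. Otherwise, by connectedness, one letter would be the minimizer throughout the interior. It would then be a minimizer at every vertex, contradicting nontriviality.

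For $q$ uniform on these two letters, the strict arithmetic-geometric mean inequality gives
$$-\mathbb E_P\log Kq<\alpha\min_y\mathbb E_Pd(X,y).$$
This persists for a nearby dyadic $P$. For that $P$, let $q$ minimize the left side. The statements about mass are the Kuhn–Tucker conditions. Replacing a nonextreme letter by a mixture of extreme ones preserves $Z$. The strict inequality excludes a point mass. ∎

Let $(X,C)$ have the law $\pi^*(x,c)=q(c)V_c(x)$, whose first marginal is $P$. Put
$$R=I(X;C),\qquad\chi=H(C\mid X),\qquad F=-\mathbb E\log Z(X)=R+\alpha\mathbb Ed(X,C).$$
Then $R>0$ because the $V_c$ are distinct, and $\chi>0$ because they have full support. Also, $1/Z(X)$ is a certificate of value $F$ for $X$.

Since $\chi>0$, there is room for exponentially many disjoint, nearly optimal codebooks. Appendix A proves the following statement.

**Lemma 4.** For large $b$ and $w\le\chi b/2$, there are disjoint nonempty sets $\mathcal C_s\subset\mathcal Y^b$, $s\in\{0,1\}^w$, with
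$$\log|\mathcal C_s|+\alpha\,\mathbb E_{P^b}\min_{c\in\mathcal C_s}d(X^b,c)\le bF+O(b^{2/3}).$$

A *payload* is a random sequence $(X_1,\dots,X_T)$ of blocks in $\mathcal X^b$. Form a *period* by inserting an independent *filler* with law $P^b$ after each block. The *source built from the payload* consists of $\lfloor n/(2bT)\rfloor$ independent periods, padded with a fixed letter to length $n$.

**Lemma 5.** Let $b$ be large, $T\le b$ and $6b\le k\le\log n$. Let $X^n$ be built from a payload.

(a) If the payload has a certificate of value $\Gamma$, every code satisfies
$$\mathbb EJ\ge\frac F2+\frac\Gamma{2bT}-O(b^{-1/3}).$$

(b) Suppose that messages $M_j$, blocks $Y_j\in\mathcal Y^b$ and states $S_j\in\{0,1\}^w$, with $w\le\chi b/2$, are jointly distributed with the payload. Suppose that $S_0$ is constant, $S_j$ is a function of $(S_{j-1},M_j)$, and $Y_j$ is a function of $M_j$. These functions may depend on $j$. Then
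$$\mathbb E\Phi_k(X^n)\le\frac F2+\frac1{2bT}\sum_{j=1}^T\big[H(M_j\mid S_{j-1})+\alpha\mathbb Ed(X_j,Y_j)\big]+O(b^{-1/3}).$$

*Proof.* (a) Each period has a certificate of value $\Gamma+bTF$, and the padding has the certificate $1$. Apply Lemma 2. That lemma also gives $\Gamma\le O(bT)$, so the incomplete period loses only $O(bT/n)$.

(b) Reconstruct $X_j$ by $Y_j$, and the following filler by its best word in $\mathcal C_{S_j}$. Call this pair the frame $W_j$. By disjointness, $W_j$ determines $S_j$. Hence
$$H(W_j\mid W_{j-1})\le H(W_j\mid S_{j-1})\le H(M_j\mid S_{j-1})+\mathbb E\log|\mathcal C_{S_j}|.\tag{4}$$
For $j=1$, the frame $W_0$ belongs to the preceding period, and (4) holds because $S_0$ is constant.

A context does not reveal the position within the period, so we next show that this position matters little. Concatenate independent reconstructed periods in both directions. Shift by a uniform phase $\Theta$ modulo $2bT$ to obtain a stationary process $U$. Put
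$$h_i=H(U_0\mid U_{-i}^{-1}),\qquad h_i'=H(U_0\mid U_{-i}^{-1},\Theta).$$
The differences $h_i-h_i'$ are nonnegative, and by the chain rule their sum is at most $H(\Theta)$. So $h_i\le h_i'+\log(2bT)/(2b)$ for some $4b\le i<6b$. Given $\Theta$, such a context contains the preceding frame and the elapsed part of the current frame. Therefore
$$h_k\le h_i\le\frac1{2bT}\sum_jH(W_j\mid W_{j-1})+\frac{\log(2bT)}{2b}.\tag{5}$$

In (2), take $Q$ to be the order-$k$ conditional law of $U$, mixed with the uniform law with weight $1/n$. Each complete period that avoids the first $k$ positions has expected cost at most $h_k+O(1/n)$ per letter. The other $O(\log^2n)$ positions cost $O(\log n)$ each. Add the distortion and apply (4), (5) and Lemma 4, noting that each filler is independent of its state. ∎

## V. Can the coefficients be found efficiently?

The next lemma supplies three block sources that behave like the letters $0$, $1$ and "don't care". The reproduction law $q_0$ is nearly optimal for $P_0$ and $P_*$, and $q_1$ is nearly optimal for $P_1$ and $P_*$. No word is good for both $P_0$ and $P_1$. The error $\eta$ is a total per block, and it can be made far smaller than one bit. The proof is in Appendix B.

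**Lemma 6.** For $0<\eta<\frac12$, there are a length $t=O(\log(1/\eta))$, distributions $P_0,P_1,P_*$ on $\mathcal X^t$, positive functions $\psi_u$ on their supports, and distributions $q_0,q_1$ on $\mathcal Y^t$ with the following properties. Put $c_u(y)=\mathbb E_{P_u}[\psi_u(X)K(X,y)]$.

1. $c_u(y)\le1$ for all $u\in\{0,1,*\}$ and $y\in\mathcal Y^t$.
2. $\min\{c_0(y),c_1(y)\}\le\eta$ for all $y$.
3. $-\log(Kq_v)(x)\le\log\psi_u(x)+\eta$ whenever $v\in\{0,1\}$, $u\in\{v,*\}$ and $P_u(x)>0$.

The values of $P_u$, $\psi_u$ and $q_v$ can be taken to be dyadic, with $O(t)$ digits.

We now encode a Gap-SAT formula with $m$ clauses and $p$ variables, some of which may be unused. The construction combines additive secret sharing for formulas [21] with an outer linear code.

Let $\mathbb F$ be the field of size $2^f$, where $f=\lceil4/\gamma\rceil$, and let $\kappa\le\gamma m/2$. Take $B\in\mathbb F^{\kappa\times m}$ such that every nontrivial combination of its rows has fewer than $\gamma m$ zeros. In particular, $B$ has rank $\kappa$. A uniformly random matrix fails this requirement with probability at most $2^{f\kappa}2^m2^{-f\gamma m}\le2^{-m}$.

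Draw $z$ uniformly from $\ker B$. Give each variable $i$ two *slots*, $(i,0)$ and $(i,1)$. For each clause $c$, and each assignment $\tau$ of its variables that satisfies it, independently split $z_c$ into uniformly random additive shares, one for each variable of $c$. Put the share of variable $i$ in slot $(i,\tau_i)$.

A slot receives at most $4\Delta$ shares. Pad it with independent uniform elements, so that its content $\xi_{i,v}$ lies in $\Omega=\mathbb F^{4\Delta}$. Put $\omega=|\Omega|$. An assignment $\sigma$ selects the contents $\xi_\sigma=(\xi_{i,\sigma_i})_{i\le p}$.

**Lemma 7.** If $\sigma$ violates at least $\gamma m$ clauses, then $\xi_\sigma$ is uniform on $\Omega^p$. If $\sigma$ satisfies the formula, then $\xi_\sigma$ is uniform on the kernel of a surjective linear map $\Omega^p\to\mathbb F^\kappa$.

*Proof.* Condition on $z$. If $\tau\ne\sigma|_c$, only a proper subset of the shares of $(c,\tau)$ is selected, and these are uniform and independent. If $\tau=\sigma|_c$, all its shares are selected, and they are uniform subject to having sum $z_c$. The second case occurs once for each satisfied clause.

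Suppose that $\sigma$ violates at least $\gamma m$ clauses. Then the restriction of $z$ to the satisfied clauses is uniform. Otherwise some nonzero vector in the row space of $B$ would be supported on those clauses. Thus $\xi_\sigma$ is uniform.

If $\sigma$ satisfies every clause, summing the complete sharings defines a surjection $\Omega^p\to\mathbb F^m$. Its composition with $B$ is the required map. ∎

To make the compressor choose one slot for each variable, we encode a pair $\xi=(\xi_0,\xi_1)\in\Omega^2$ by a word $u(\xi)\in\{0,1,*\}^g$. There is one coordinate for each unordered pair of points of $\Omega^2$ that differ in both components. At that coordinate, one of the two points receives $0$, the other receives $1$, and all remaining points receive $*$. Thus $g\le\omega^4$ is a constant.

A binary word *matches* $\xi$ if it agrees with $u(\xi)$ outside the stars. A *line* is a set $\{\xi:\xi_v=a\}$, with $v\in\{0,1\}$ and $a\in\Omega$. We need two facts.

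* The points matched by one binary word lie on a line. Any two of them agree in a component, and a set with that property is contained in a line.
* Every line is matched in its entirety by some binary word, since no coordinate takes both values $0$ and $1$ on it.

**Lemma 8.** There is $c>0$ such that the following holds for large $k$. Let $k\le\log n\le m\le k^{5/4}$ and $\rho=k/m$. Suppose that a code satisfies
$$\operatorname{Reg}(n,k)\le c\rho/\log(2/\rho).$$
Then Gap-SAT with $m$ clauses can be solved with probability at least $2/3$, using $m^{O(1)}$ calls to the code at length $n$ and additional time $nm^{O(1)}+2^{(2/\rho)^{O(1)}}$.

*Proof.* **The source.** Fix a positive rational $c_1\le\min\{\gamma/2,\chi/(24f)\}$. Set
$$\kappa=\lfloor c_1k\rfloor,\qquad w=f\kappa,\qquad\eta=\frac{w}{16m(2\omega+g)}.$$
Lemma 6 applies with $t=O(\log(2/\rho))$. Its objects have descriptions of $2^{O(t)}$ bits, and its conditions can be checked numerically with slack. Exhaustive search therefore finds them within the stated time.

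Put $p_0=\lfloor k/(6gt)\rfloor$, $b=p_0gt$ and $T=\lceil3m/p_0\rceil$. Add unused variables until $p=Tp_0\le4m$. For large $k$, we have $k/12\le b\le k/6$, $T\le b$ and $w\le\chi b/2$.

Draw $B$ once, and assume that it has the required property. To generate a payload, draw the slots and write down $u(\xi_{i,0},\xi_{i,1})$ for $i=1,\dots,p$. Replace each symbol $u$ by an independent *piece* with law $P_u$. The pieces of $p_0$ consecutive variables form a block.

Let $\Psi$ be the product of the values $\psi_u$ over all pieces, and define
$$\Gamma=\mathbb E\log\Psi+p\log\omega,\qquad J_0=\frac F2+\frac\Gamma{2bT},\qquad G=\frac w{8bT}.$$
Since $bT=pgt$, we have $G\ge c\rho/\log(2/\rho)$ for a constant $c>0$. Since $\rho\ge k^{-1/4}$, we also have $b^{-1/3}=o(G)$.

**Formulas that are far from satisfiable.** Fix a reconstruction $y$ of the payload. By property 2, each piece of $y$ has a bit $v$ with $c_{1-v}\le\eta$. For variable $i$, these bits form a binary word. The points that it matches lie on a line $\{\xi_{\sigma_i}=a_i\}$. Here $\sigma$ and $a$ depend only on $y$.

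Given the slots, the pieces are independent. The product of the factors $c_u$ belonging to variable $i$ is at most $1$, and it is at most $\eta$ off that line. Lemma 7 therefore gives
$$\mathbb E[\Psi K(X,y)]\le\mathbb E\prod_{i=1}^p\big(\eta+\mathbf 1\{\xi_{i,\sigma_i}=a_i\}\big)=(\eta+1/\omega)^p.$$
Hence $\Psi(\eta+1/\omega)^{-p}$ is a certificate. Its value is at least $\Gamma-2p\eta\omega\ge\Gamma-w/4$. By Lemma 5(a),
$$\mathbb EJ\ge J_0-G-o(G).\tag{6}$$

**Satisfiable formulas.** Let $\sigma$ satisfy the formula, and let $\Xi_j$ be the part of $\xi_\sigma$ belonging to block $j$. Write the map of Lemma 7 as $\sum_jL_j\Xi_j$. As in a syndrome trellis [22], put
$$S_j=\sum_{i\le j}L_i\Xi_i\in\mathbb F^\kappa\cong\{0,1\}^w.$$
Because $\xi_\sigma$ is uniform on the kernel, $\Xi_j$ is independent of its predecessors given $S_{j-1}$. Thus
$$\sum_jH(\Xi_j\mid S_{j-1})=H(\xi_\sigma)=p\log\omega-w.\tag{7}$$

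The value of $\Xi_j$ specifies a line for each variable of the block, and hence a binary word matching that line. Let $q_{\Xi_j}$ be the product of the laws $q_v$ along these words. Given $(X_j,\Xi_j)$, draw $Y$ with probability proportional to $q_{\Xi_j}(Y)K(X_j,Y)$. If $\Psi_j$ is the factor of $\Psi$ from block $j$, property 3 gives
$$I(X_j;Y\mid\Xi_j)+\alpha\mathbb Ed(X_j,Y)\le-\mathbb E\log(Kq_{\Xi_j})(X_j)\le\mathbb E\log\Psi_j+p_0g\eta.$$

The strong functional representation lemma [23] states that any pair $(X,Y)$ can be realized with $Y$ a function of $(X,W)$, where $W$ is independent of $X$ and
$$H(Y\mid W)\le I(X;Y)+\log(I(X;Y)+1)+4.$$
Apply it for each value of $\Xi_j$, and fix a value of $W$ whose entropy-plus-distortion cost is at most the average. This yields a function $Y_j$ of $(X_j,\Xi_j)$ with
$$H(Y_j\mid\Xi_j)+\alpha\mathbb Ed(X_j,Y_j)\le\mathbb E\log\Psi_j+p_0g\eta+O(\log b).\tag{8}$$

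Take $M_j=(\Xi_j,Y_j)$ in Lemma 5(b). By (7), (8) and $pg\eta\le w/4$, we get $\mathbb E\Phi_k\le J_0-3G+o(G)$. Since the regret is at most $G$,
$$\mathbb EJ\le J_0-2G+o(G).\tag{9}$$

**The decision.** Both $J$ and $(\log\Psi)/(bT)$ are bounded, and both can be sampled without knowing $\sigma$. The constant $F$ can be approximated by a grid search in fixed dimension. Thus $O(G^{-2})$ samples estimate $\mathbb EJ-J_0$ within $G/4$ with probability $0.9$. Comparing the estimate with $-3G/2$ separates (6) from (9). ∎

These lemmas give the main result.

**Theorem 2.** Let $d$ be nontrivial, $\alpha>0$, and $\alpha d$ rational. Let $\delta\in(0,1]$, and consider any code running in time $O(n^A)$, where $A\ge1$ is an integer.

(a) Under Gap-ETH, there is $c>0$, independent of $\delta$, $A$ and the code, such that
$$\limsup_{n\to\infty}\operatorname{Reg}(n,\lfloor\delta\log n\rfloor)\ge\frac{c\,\delta}{A\log(2A/\delta)}.$$

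(b) Under ETH, there is an absolute constant $C$ such that, for infinitely many $n$,
$$\operatorname{Reg}(n,\lfloor\delta\log n\rfloor)\ge(\log\log n)^{-C}.$$

*Proof.* Regret is nondecreasing in $k$, so we may take $\delta$ rational.

(a) Given a Gap-SAT formula with $m$ clauses, take $n=2^{\lfloor\theta m/(2A)\rfloor}$ and $k=\lfloor\delta\log n\rfloor$. Then $\rho\to\theta\delta/(2A)$. If the inequality fails for a small enough $c$, Lemma 8 applies for all large $m$. It solves Gap-SAT in time $2^{\theta m/2}m^{O(1)}$, a contradiction.

(b) Dinur's PCP theorem [15], together with [14], reduces 3-SAT with $m_0$ clauses in polynomial time to Gap-SAT with absolute $\gamma,\Delta$ and $m\le m_0(\log m_0)^{C'}$. By taking disjoint copies, we may assume $m\ge m_0$.

Take $n=2^{\lfloor\theta m_0/(2A)\rfloor}$ and $k=\lfloor\delta\log n\rfloor$. For fixed $A$ and $\delta$, we have $\rho=\Omega((\log\log n)^{-C'})$. If the claim fails with $C=C'+1$, Lemma 8 solves 3-SAT in time $2^{\theta m_0/2+o(m_0)}$, a contradiction. ∎

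**Remark:** Let $\delta<1/\log|\mathcal Y|$. By the entropy coding used in (3), a polynomial-time algorithm that minimizes (1) within $o(1)$ would give a code with vanishing regret. Under Gap-ETH, therefore, no polynomial-time rule finds nearly optimal coefficients on every input. This covers the plug-in rule of [1] and polynomially many iterations of the rule in [2].

## VI. Does a larger polynomial help?

The bound in Theorem 2(a) decreases with $A$. An average-case hypothesis removes this dependence and gives the exact order in $\delta$. Planting parities in a finite-state process follows [6]–[8]. Lemma 5 makes the state of such a process available to an order-$k$ context.

**Theorem 3.** Let $d$ and $\alpha$ be as in Theorem 2. Under the sparse noisy parity hypothesis, there is $c>0$ such that, for every $\delta\in(0,1]$ and every polynomial-time code,
$$\liminf_{n\to\infty}\operatorname{Reg}(n,\lfloor\delta\log n\rfloor)\ge c\delta.$$

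*Proof.* Again take $\delta$ rational. Nontriviality gives $\mu=\max_y|\mathcal X|^{-1}\sum_xK(x,y)<1$. Fix a positive rational $c_2\le\min\{1,\chi/2,\log(1/\mu)\}$, and set
$$k=\lfloor\delta\log n\rfloor,\quad b=\lfloor k/6\rfloor,\quad w=\lfloor c_2b\rfloor,\quad N=2^w,\quad r=\max\Big\{r_0,\Big\lceil\frac{28}{c_2\beta_0\delta}\Big\rceil\Big\}.$$

Draw a uniformly random map $\phi:\{0,1\}^w\to\mathcal X^b$. For fixed $y\in\mathcal Y^b$, the sum $\Sigma_y=\sum_aK(\phi(a),y)$ has independent terms in $[0,1]$ and mean at most $2^w\mu^b\le1$. Hence $\mathbb E2^{\Sigma_y}\le e$. With probability $1-o(1)$, therefore,
$$\Sigma_y\le2b\log|\mathcal Y|\quad\text{for every }y.\tag{10}$$

The payload is $(\phi(I_1),\dots,\phi(I_{r+1}))$. Here $I_1,\dots,I_r\in\{0,1\}^w$ are uniformly random distinct addresses, and $I_{r+1}$ is a $w$-bit label. In *hybrid* $j$, the first $j$ label bits are noisy parities, at these addresses, of $j$ independent uniform secrets. The remaining bits are uniform. The secrets stay fixed throughout $X^n$. For $\phi$ satisfying (10), let $e_j$ be the expected cost of the code in hybrid $j$.

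In hybrid $0$, let $\pi$ be the law of $I=(I_1,\dots,I_{r+1})$. By (10), $\pi(I)^{-1}(2b\log|\mathcal Y|)^{-r-1}$ is a certificate. Since $H(I)=(r+1)w-o(1)$, Lemma 5(a) gives
$$e_0\ge F/2+c_2/2-o(1).$$

In hybrid $w$, condition on the secrets. Take $M_j=I_j$, and reconstruct $\phi(I_j)$ with zero distortion. For $j\le r$, let $S_j$ hold the $w$ parities over the first $j$ addresses, and let $S_{r+1}=0$. Then $H(I_{r+1}\mid S_r)=wh(\varepsilon_0)$, where $h$ is binary entropy. Lemma 5(b) gives
$$\mathbb E\Phi_k\le F/2+c_2/2-G+o(1),\qquad G=\frac{c_2(1-h(\varepsilon_0))}{2(r+1)}=\Omega(\delta).$$

Suppose that $\operatorname{Reg}(n,k)\le G/2$ for infinitely many $n$. For each large such $n$, some $j$ has $e_{j-1}-e_j\ge G/(3w)$. We use this to distinguish challenge samples with $N=2^w$.

Try every $n$ that yields this $w$; for large $w$, these satisfy $N\le n\le N^{7/(c_2\delta)}$. For each $n$, draw $\phi$ and try every $j\le w$. Compare the average costs on two collections of $n$ strings. The first collection is drawn from hybrid $j-1$. The second is generated in the same way, except that its addresses and $j$th label bits come from unused challenge samples. For each string of the second collection, draw a fresh uniform $z'\in\{0,1\}^N$ and add the corresponding parity of $z'$ to every challenge bit. Declare "planted" if, in any comparison, the first average exceeds the second by at least $G/(6w)$.

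In the null case both collections have the same law. In the planted case the second consists of independent draws from hybrid $j$. By Hoeffding's inequality, all the averages lie within $G/(15w)$ of their means with probability $1-o(1)$. The advantage thus tends to one along an infinite sequence of $N$. The test takes polynomial time and uses at most $N^{28/(c_2\delta)}\le N^{\beta_0r}$ samples, a contradiction. ∎

**Remark:** Given the secrets in hybrid $w$, we have $H(I)=rw+wh(\varepsilon_0)-o(1)$. The same certificate then shows that no code beats $\mathbb E\Phi_k$ by more than $o(1)$ on that source. For these sources, the Viterbi cost is the rate-distortion limit itself.

## VII. Conclusions and open directions

The condition $k=o(\log n)$ entered [1] through Ziv's inequality and the convergence of empirical counts. Under Gap-ETH, it also marks a computational boundary for coding individual sequences, for every nontrivial rational distortion measure. At order $\delta\log n$ with small $\delta$, good coefficients exist and are cheap to use, but no polynomial-time compressor can always match them. Lossless coding against $H_k$ has no such gap.

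Two questions remain. The first is whether ETH alone, or $\mathrm{NP}\not\subseteq\mathrm{BPP}$, forces constant regret. The second is the best constant in the order $\Theta(\delta)$ given by Theorems 1 and 3, as a function of $\alpha$ and $d$.

## APPENDIX A: Disjoint codebooks

We prove Lemma 4 by constructing the sets one at a time, each of size at most $M=\lceil2^{bR+2b^{2/3}}\rceil$. Let $\mathcal U$ be the union of the sets already chosen, so that $|\mathcal U|\le2^wM$. For $(X^b,C^b)$ with law $(\pi^*)^b$, let $\mathcal G$ be the event
$$\log\frac{V_{C^b}(X^b)}{P^b(X^b)}\le bR+b^{2/3},\qquad d(X^b,C^b)\le b\,\mathbb Ed(X,C)+b^{2/3},\qquad C^b\notin\mathcal U.$$
Here and below, $V$ is extended to strings as a product.

By Chebyshev's inequality, the first two conditions fail with probability $O(b^{-1/3})$. Since $H(q)=R+\chi$, the third fails with probability at most
$$O(b^{-1/3})+|\mathcal U|\,2^{-b(R+\chi)+b^{2/3}}=O(b^{-1/3}).$$

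Draw $M$ independent words from $q^b$. For a given $x$, each forms a pair in $\mathcal G$ with probability at least $2^{-bR-b^{2/3}}\Pr(\mathcal G\mid x)$. Use the inequality $(1-uv)^M\le1-u+e^{-vM}$ for $u,v\in[0,1]$. It shows that, with probability $1-O(b^{-1/3})$, some word forms such a pair with $X^b$.

Fix a draw with this property and delete its words in $\mathcal U$. Since $d$ is bounded, the remaining set has expected distortion at most $b\,\mathbb Ed(X,C)+O(b^{2/3})$. ∎

## APPENDIX B: Construction of the "don't care" source

We prove Lemma 6, using standard estimates from the method of types [24]. The laws $q_0,q_1$ will be uniform on two codebooks of rate slightly below $R$. The law $P_*$ will be supported on strings that the two codebooks serve equally well. Below, $t$ is large and "distance" between words means Hamming distance.

**Constants.** Since $H(q)=R+\chi$, we can choose $\beta>0$ so small that two conditions hold. First, a ball of radius $2\beta t$ has at most $2^{t\chi/4}$ words. Second, if the type of its center is within $\beta$ of $q$ in $\ell_1$, the ball has $q^t$-probability at most $2^{-t(R+\chi/4)}$.

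For a law $\pi$ of $(X,C,Y)$ on $\mathcal X\times\mathcal Y\times\mathcal Y$, put
$$\mathcal D(\pi)=\mathbb E_\pi\log\frac{\pi(X\mid C,Y)}{V_Y(X)}.$$
This function is continuous and nonnegative. It vanishes only if $\pi(\cdot\mid c,y)=V_y$ whenever $\pi(c,y)>0$. If also $\pi_{XC}=\pi^*$, then $V_c=\sum_y\pi(y\mid c)V_y$, and extremality forces $Y=C$ almost surely.

By compactness, there are $a\in(0,R/4)$ and $\zeta\in(0,\beta)$ such that $\mathcal D(\pi)\ge7a$ whenever $\pi(Y\ne C)\ge\beta$ and $\|\pi_{XC}-\pi^*\|_1\le\zeta$. Let $\mathcal T$ be the set of joint types on $\mathcal X\times\operatorname{supp}q$ within $\zeta$ of $\pi^*$. Call $(x,c)$ *typical* if its type lies in $\mathcal T$. Summing over the joint types of $(x,c,y)$ gives
$$V_y\{x:(x,c)\text{ typical}\}\le2^{-6at}\quad\text{if }\operatorname{dist}(c,y)\ge\beta t.\tag{B-1}$$

For $\tau\in\mathcal T$, let $s_\tau$ be the probability that a $q^t$-random word has joint type $\tau$ with a fixed $x$ of the matching marginal type. Put $M=\lceil2^{t(R-2a)}\rceil$. After shrinking $\zeta$, we have
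$$Ms_\tau\ge2^{-4at},\qquad M\sum_{\tau\in\mathcal T}s_\tau\le2^{-at},\tag{B-2}$$
and each of these conditional type classes has at least $2^{t\chi/2}$ words.

**The three measures.** Draw two independent lists $\mathcal L_0,\mathcal L_1$, each of $M$ independent $q^t$-words. Let $q_v$ be uniform on $\mathcal L_v$. A word is *kept* if it has distance at least $2\beta t$ from every word of the other list.

Say that $\mathcal L_v$ *serves* $x$ if exactly one of its entries is typical with $x$. Denote that entry by $y_v(x)$ and the joint type by $\tau_v(x)$. Let $\mathcal B_v$ be the set of strings served by $\mathcal L_v$ for which $y_v(x)$ is kept. On this set, put
$$Z_v(x)=K(x,y_v(x))/M\le(Kq_v)(x).$$
With $\nu(x)=\prod_iP(x_i)/Z(x_i)$, define
$$\nu_v=\nu\,\mathbf 1_{\mathcal B_v},\qquad\nu_*(x)=\frac{\nu(x)\,\mathbf 1\{x\in\mathcal B_0\cap\mathcal B_1,\ \tau_0(x)=\tau_1(x)\}}{Ms_{\tau_0(x)}}.$$
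On the support of $\nu_*$ we have $Z_0=Z_1$; call their common value $Z_*$. For $u\in\{0,1,*\}$, set
$$\hat c_u(y)=\sum_x\nu_u(x)K(x,y),\qquad\mu_u=\sum_x\nu_u(x)Z_u(x).$$
Since $\nu(x)K(x,y)=V_y(x)$, we always have $\hat c_0,\hat c_1\le1$ and $\hat c_*\le2^{4at}$. Since $Z_v\le Kq_v$, we also have $\mu_u\le\max_y\hat c_u(y)$.

**Upper bounds for all $y$.** Fix $y$, $v$ and the list $\mathcal L_{1-v}$. Consider two sums over the entries $c$ of $\mathcal L_v$ at distance at least $\beta t$ from $y$:
$$A_v(y)=\sum_cV_y\{x:(x,c)\text{ typical}\},$$
$$A_v'(y)=\sum_c\ \sum_{x\text{ served by }\mathcal L_{1-v}}\frac{V_y(x)\,\mathbf 1\{(x,c)\text{ has type }\tau_{1-v}(x)\}}{Ms_{\tau_{1-v}(x)}}.$$
By (B-1) and (B-2), each is a sum of $M$ independent terms in $[0,2^{-2at}]$. Their means are at most $2^{-at}$ and $1$, respectively.

Put $\varepsilon=2^{-at/2}$. By Bernstein's inequality, each sum exceeds its mean by $\varepsilon$ with probability at most $\exp(-2^{at}/3)$. Let $\mathcal E$ be the event that $A_v(y)\le2\varepsilon$ and $A_v'(y)\le1+\varepsilon$ for all $y$ and $v$. A union bound shows that $\mathcal E$ fails with doubly exponentially small probability.

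By the triangle inequality, each $y$ has distance at least $\beta t$ from all kept words of at least one list $\mathcal L_v$. For that $v$, on $\mathcal E$,
$$\hat c_v(y)\le A_v(y)\le2\varepsilon,\qquad\hat c_*(y)\le A_v'(y)\le1+\varepsilon.\tag{B-3}$$

**Lower bounds on the masses.** Fix $x$, a compatible $\tau\in\mathcal T$, and one position in each list. Condition on both entries having joint type $\tau$ with $x$. Each of the following events then has probability $2^{-\Omega(t)}$:

* Another entry is typical with $x$. This follows from (B-2).
* One of the two entries lies within $2\beta t$ of an unconditioned entry of the opposite list. The probability is at most $2M2^{-t(R+\chi/4)}$.
* The two entries lie within $2\beta t$ of each other. They are independent and uniform on a set of at least $2^{t\chi/2}$ words, so the probability is at most $2^{-t\chi/4}$.

Different pairs of positions give disjoint events of unique service. Hence
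$$\Pr\{x\in\mathcal B_0\cap\mathcal B_1,\ \tau_0(x)=\tau_1(x)=\tau\}\ge(Ms_\tau)^2(1-2^{-\Omega(t)}).$$
Write $K_\tau$ for the value of $K$ on pairs of type $\tau$. Summing over compatible pairs $(x,\tau)$ gives
$$\mathbb E\mu_*\ge(1-2^{-\Omega(t)})\sum_{x,\tau}\nu(x)K_\tau s_\tau=1-2^{-\Omega(t)},$$
because the last sum is the $(\pi^*)^t$-probability of a typical pair. Conditioning on one entry gives the same bound for $\mathbb E\mu_0$ and $\mathbb E\mu_1$.

The complement of $\mathcal E$ contributes negligibly to these means. Some realization in $\mathcal E$ therefore has $\mu_0+\mu_1+\mu_*\ge3-2^{-\Omega(t)}$. On $\mathcal E$ each mass is at most $1+\varepsilon$, so in this realization each is at least $1-2^{-\Omega(t)}$.

**Normalization.** For this realization, put
$$P_u=\frac{\nu_uZ_u}{\mu_u},\qquad\psi_u=\frac{\mu_u}{(1+\varepsilon)Z_u}.$$
Then $c_u=\hat c_u/(1+\varepsilon)$. Properties 1 and 2 follow from $\hat c_0,\hat c_1\le1$ and (B-3). Property 3 follows from $Z_u\le Kq_v$, with error $\log((1+\varepsilon)/\mu_u)$. All errors are $2^{-\Omega(t)}$, so $t=O(\log(1/\eta))$ makes them smaller than $\eta/4$.

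Finally, every nonzero value of $P_u$, $\psi_u$ and $q_v$ lies between $2^{-O(t)}$ and $2^{O(t)}$. Round these values to $O(t)$ binary digits with relative error at most $\eta/100$, preserving supports and total probabilities, after multiplying $\psi_u$ by $1-\eta/10$. All three properties then hold with slack. ∎
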